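# Integrated Sensing and Communication with $k$ Looks at the Echo

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends a message over a state-dependent discrete memoryless channel and estimates the i.i.d. states from the echo, under an expected distortion constraint. Its encoder may consult the echo only $k$ times in a block of length $n$, at times of its own choosing. We prove matching achievability and converse bounds for fixed $k$, at operating points where the capacity-distortion function has positive slope, nonzero curvature, and a unique optimal input law with positive dispersion. If the input and the echo determine the receiver's output, the second-order term of the log code size has order $(n\log n)^{1/(k+2)}$. If the echo reveals some but not all of the dispersion and $k\ge1$, the first term that depends on $k$ has order $(n\log n)^{1/(2k+2)}$. We determine both constants. The results hold for a fixed average error probability, and the first also holds for error probability $n^{-\alpha}$ with $\alpha\ge1$.

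## I. Introduction

In integrated sensing and communication (ISAC), one waveform both carries data and probes the environment. For memoryless channels with i.i.d. states, the asymptotic tradeoff between rate and distortion was found in [2], [3]. It is attained by encoders that ignore the echo. Nikbakht, Wigger, Shamai and Poor [1] studied the same model at finite blocklength. They allow every input to depend on all past echoes, but their code is again open-loop, and they state that it is optimal up to $O(\log n)$ nats.

We ask how far such a code can be improved by an encoder that looks at the echo only a fixed number $k$ of times. At regular operating points (Definition 2) with positive dispersion, we find the value of each look to leading order. With a perfect echo, one look reduces the backoff from order $(n\log n)^{1/2}$ to order $(n\log n)^{1/3}$, a second look reduces it to order $(n\log n)^{1/4}$, and so on. A partially informative echo gives a similar hierarchy in the third-order term. Our scheme uses fixed look times. The converse matches it, constant included, even if the look times depend on the message and on earlier echoes. The results also correct the converse claimed in [1]; see Section V-A.

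The closest earlier results concern the Gaussian channel with an expected power constraint. There, giving up a fraction of the messages raises the first-order rate [4, Th. 77], and the second-order term without feedback is $-\sqrt{Vn\log n}$ [5]. We use the same device, and our case $k=0$ is the discrete counterpart of [5]. With feedback after every symbol, Truong, Fong and Tan [6] bound the second-order term between a negative iterated logarithm and a positive multiple of $\sqrt{n\log n}$.

Steering the information density by feedback is the idea of timid/bold coding [7]. Under mean and variance cost constraints, one look at mid-block improves the coefficient of $\sqrt n$ [8]. Achievability bounds for variable-length codes with sparse feedback appear in [9], [10]. Our rule of cancelling each observed deviation, at update times that accumulate near the deadline, is familiar from self-adjusting pricing [11], [12]. As we recall, upper bounds with exponent $1/(k+2)$ also occur in that literature, and we claim no novelty for the rule. Our contribution is the pair of exact coding theorems for $k\ge1$, and in particular their converse.

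## II. Problem Setup

We use the model of [1]. All alphabets are finite and logarithms are natural. The states $S_i$ are i.i.d. with law $P_S$. Input $X_i$ produces the receiver's output $Y_i$ and the echo $Z_i$ according to $W(y,z|x,s)$. We write $W(y,z|x)$ for the average over the state and $W(y|x)$ for its marginal. The law of $Y$ under an input law $P$ is $PW$. Outputs $y$ that no input can produce are deleted.

The message $M$ is uniform on $\{1,\dots,\mathsf M\}$. The receiver forms $\hat M$ from $Y^n$, and the transmitter forms $\hat S^n$ from $(X^n,Z^n)$.

**Definition 1.** A *$k$-look encoder* has times $0=T_0\le T_1\le\dots\le T_{k+1}=n$ such that, for $j=0,\dots,k$, the time $T_{j+1}$ and the inputs $X_{T_j+1},\dots,X_{T_{j+1}}$ are functions of $(M,Z^{T_j})$. These channel uses form *stage $j$*. For a bounded distortion function $d$, let $\mathsf M_k^*(n,\mathsf D,\epsilon)$ be the largest $\mathsf M$ for which some $k$-look code satisfies
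$$\mathbb P[\hat M\ne M]\le\epsilon,\qquad \frac1n\sum_{i=1}^n\mathbb E[d(S_i,\hat S_i)]\le \mathsf D .$$

The receiver is not told the look times, and the estimator always uses the whole echo. The code of [1] has $k=0$, while its model corresponds to $k=n-1$.

## III. Optimal Estimator and Sensing Cost

The joint law of all variables factorizes over time. Hence, given $\mathcal T:=(M,X^n,Z^n)$, the pairs $(S_i,Y_i)$ are independent, and the law of the $i$th pair depends only on $(X_i,Z_i)$. As in [1], [3], the symbolwise Bayes estimator $\hat s^*(X_i,Z_i)$ is therefore optimal. Put
$$c_0(x):=\mathbb E[d(S,\hat s^*(x,Z))\mid X=x],\qquad \mathsf D_{\min}:=\min_xc_0(x),\qquad c(x):=c_0(x)-\mathsf D_{\min}.$$
The distortion constraint becomes
$$\mathbb E[B]\le n(\mathsf D-\mathsf D_{\min}),\qquad B:=\sum_{i=1}^nc(X_i).\tag{1}$$
Let $I(P)$ be the mutual information between $X\sim P$ and $Y$, and let $c(P):=\sum_xP(x)c(x)$. The capacity-distortion function, shifted by $\mathsf D_{\min}$, is the concave function
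$$C(\gamma):=\max\{I(P):c(P)\le\gamma\}.\tag{2}$$

## IV. Main Results

We treat two error regimes, each with an operating point $\Gamma$ and an exponent $\alpha$.

- *Fixed error:* $\epsilon\in(0,1)$ is constant, $\Gamma:=(\mathsf D-\mathsf D_{\min})/(1-\epsilon)$, and $\alpha:=(k+1)/(k+2)$.
- *Vanishing error:* $\epsilon=n^{-\alpha}$ for a constant $\alpha\ge1$, and $\Gamma:=\mathsf D-\mathsf D_{\min}$.

**Definition 2.** The point $\Gamma>0$ is *regular* if (2) has a unique maximizer $P^*$ at $\gamma=\Gamma$ and, for some $\lambda,\kappa>0$,
$$C(\Gamma+t)=C(\Gamma)+\lambda t-\tfrac{\kappa}{2}t^2+o(t^2).\tag{3}$$
We then write $C:=C(\Gamma)$ and $\mu:=\kappa/(2\lambda^2)$.

If the rows of $W(y|x)$ are linearly independent, then $I$ is strongly concave. So is $C(\cdot)$ on the interval where it increases, and almost every point of that interval is regular.

Let $\imath_P(x;y):=\log\frac{W(y|x)}{PW(y)}$, with value $-\infty$ if $W(y|x)=0$. Let $\bar\imath_P(x,z)$ and $v_P(x,z)$ be the mean and variance of $\imath_P(x;Y)$ given $X=x$ and $Z=z$. For $X\sim P$, define the *observed* and *hidden* dispersions
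$$V_o(P):=\mathbb E\big[\operatorname{Var}(\bar\imath_P(X,Z)\mid X)\big],\qquad V_h(P):=\mathbb E[v_P(X,Z)].$$
We omit the argument when $P=P^*$. Their sum $V:=V_o+V_h$ is the conditional information variance. We consider two cases.

- **Case P (perfect echo).** $Y$ is a function of $(X,Z)$, $V>0$ and $k\ge0$. Either error regime is allowed. Here $V_o=V$.
- **Case N (noisy echo).** $V_o>0$, $V_h>0$, $k\ge1$, and the error is fixed.

In Case N, with $\mathbb Q$ the Gaussian tail function, put
$$\sigma:=\sqrt{nV_h},\qquad h(u):=u+\lambda\Gamma n\,\mathbb Q(u/\sigma).$$
Define the following parameters.

| | $\nu$ | $b$ | $L$ | $H_n$ |
|---|---|---|---|---|
| Case P | $2$ | $\alpha V/2$ | $(n\log n)^{1/(k+2)}$ | $0$ |
| Case N | $1$ | $V_o/(2\sqrt{V_h})$ | $(n\log n)^{1/(2k+2)}$ | $\min_{u\ge0}h(u)$ |

Finally, let
$$a:=\mu V_o,\qquad \beta:=(k+\nu)\,(a^kb)^{1/(k+\nu)}.$$

**Theorem 1 (Achievability Bound).** Fix $k$ and let $\Gamma$ be regular. In Cases P and N,
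$$\log\mathsf M_k^*(n,\mathsf D,\epsilon)\ge nC-H_n-(\beta+o(1))L,$$
and this bound is attained with deterministic look times.

*Proof:* See Section VI. ∎

**Theorem 2 (Converse Bound).** Fix $k$ and let $\Gamma$ be regular. In Cases P and N,
$$\log\mathsf M_k^*(n,\mathsf D,\epsilon)\le nC-H_n-(\beta-o(1))L.$$

*Proof:* See Appendix A. ∎

Substituting the parameters gives the following expansions.

**Proposition 1.** Fix $k$ and let $\Gamma$ be regular. In Case P,
$$\log\mathsf M_k^*=nC-(1+o(1))\,(k+2)\Big(\frac\alpha2\,\mu^kV^{k+1}\,n\log n\Big)^{\frac1{k+2}}.\tag{4}$$
In Case N,
$$\log\mathsf M_k^*=nC-H_n-(1+o(1))\,(k+1)V_o\Big(\frac{\mu^{2k}\,n\log n}{4V_h}\Big)^{\frac1{2k+2}}.\tag{5}$$

The term $H_n$ does not depend on $k$, and in Case N it is asymptotic to $\sqrt{V_hn\log n}$ (Lemma 2). In both cases, therefore, $\log\mathsf M^*_{k+1}-\log\mathsf M^*_k\sim\beta L$. No fixed number of looks comes within $n^{o(1)}$ nats of the optimum in the model of [1].

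**Remark 1.** The following heuristic explains (4). A stage of length $N_{j-1}$ leaves an information surplus or deficit of variance $VN_{j-1}$. Cancelling it during the next $N_j$ symbols costs $\mu VN_{j-1}/N_j$ nats on average, because $C(\cdot)$ is curved. The last stage cannot be corrected and needs a margin of $\sqrt{2\alpha VN_k\log n}$. Minimizing the total with $N_0\approx n$ gives (4).

**Remark 2.** The proofs use sensing only through (1). The same results thus hold for discrete memoryless channels with generalized feedback and an expected input cost constraint.

## V. Comparisons and Examples

### A. The Open-Loop Expansion

For fixed $\epsilon$, the rate in [1, Prop. 1] tends to $C(\mathsf D-\mathsf D_{\min})$. At a regular point this is strictly smaller than $C(\Gamma)$. Under the assumptions of Theorem 1, the converse half of that proposition therefore fails. Its proof treats the information density as an i.i.d. sum under one feasible input law, whereas (1) constrains only an average over messages. This first-order effect is the one known from [4], [5].

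The hierarchy (4) does not rely on that effect. With vanishing error, our code gives up no message and the first-order term is the usual capacity-distortion function, yet the exponent is still $1/(k+2)$.

### B. Binary Channel with Multiplicative Bernoulli State

The example of [1] has $Y=SX$, $S\sim\text{Bernoulli}(q)$ with $0<q<1$, Hamming distortion, and $Z=Y$. We also let the echo be erased independently with probability $\tau\in[0,1)$. With $\bar q:=\min\{q,1-q\}$,
$$\mathsf D_{\min}=\tau\bar q,\qquad c(1)=0,\qquad c(0)=(1-\tau)\bar q.$$
For $\pi:=\mathbb P[X=1]$, the mutual information is $H_b(q\pi)-\pi H_b(q)$, where $H_b$ is the binary entropy. This is smooth with negative second derivative on $(0,1)$. Thus $\Gamma=(1-\pi)c(0)$ is regular whenever $\pi$ lies strictly between its capacity-achieving value and $1$. Direct calculation gives
$$\mu=\frac{q}{2\pi(1-q\pi)\big(q\log\frac{1-q\pi}{q\pi}-H_b(q)\big)^2},\qquad V=\pi q(1-q)\log^2\frac{1-q\pi}{\pi(1-q)},$$
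with $V_o=(1-\tau)V$ and $V_h=\tau V$. So $\tau=0$ falls under Case P and $\tau>0$ under Case N.

### C. Numerical Values

Take $q=0.4$ and $\epsilon=0.05$ as in [1], and $\pi=0.8$. This corresponds to $\mathsf D=0.076$ for $\tau=0$ and to $\mathsf D=0.1084$ for $\tau=0.1$. Then $C\approx0.0885$ nats, against $C(\mathsf D-\mathsf D_{\min})\approx0.0847$. Moreover $\mu\approx2.664$ and $V\approx0.0233$. The term $\beta L$ is as follows.

| $k$ | $\tau=0$ | $\tau=0.1$ |
|---|---|---|
| 0 | $0.153\,(n\log n)^{1/2}$ | not covered |
| 1 | $0.235\,(n\log n)^{1/3}$ | $0.220\,(n\log n)^{1/4}$ |
| 2 | $0.305\,(n\log n)^{1/4}$ | $0.263\,(n\log n)^{1/6}$ |
| 3 | $0.370\,(n\log n)^{1/5}$ | $0.314\,(n\log n)^{1/8}$ |

These are asymptotic terms. At short blocklengths the remainders may dominate them.

## VI. Proof of Theorem 1

### A. Preliminaries

This subsection applies to every $k$-look code and is also used in the converse. Throughout, $n$ is large, $\tilde O(\cdot)$ hides powers of $\log n$, and estimates are uniform over codes and outcomes. A quantity is *negligible* if it is smaller than every power of $1/n$. Put $K:=2(k+1)|\mathcal X|+\alpha+3$ and
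$$\theta(P):=I(P)-C,\qquad g(P):=\lambda(c(P)-\Gamma)-\theta(P).$$

**Lemma 1.** At a regular point, the following hold for some $g_1>0$.

(a) $I(\cdot)$, $V_o(\cdot)$ and $V_h(\cdot)$ are bounded, and they are Lipschitz near $P^*$.

(b) $g(P)\ge g_1\|P-P^*\|^2$ and $g(P)\ge g_1\theta(P)^2$ for all $P$.

(c) $g(P)\ge(\mu-o(1))\theta(P)^2$ as $P\to P^*$. For small $|\vartheta|$ there is a law $P^\vartheta$ with $\theta(P^\vartheta)=\vartheta$ and $g(P^\vartheta)=(\mu+o(1))\vartheta^2$ as $\vartheta\to0$.

*Proof:* See Appendix B. ∎

We use Cramér's theorem in the following form, which follows from [14, Prop. 4.5]. Let $\Xi$ be a sum of independent centered variables, each bounded in modulus by $\varrho\sqrt{\operatorname{Var}\Xi}$. If $t\ge0$ and $(1+t^3)\varrho\le1$, then
$$\mathbb P\big[\Xi<-t\sqrt{\operatorname{Var}\Xi}\big]=\mathbb Q(t)\big(1+O((1+t^3)\varrho)\big),\tag{6}$$
with an absolute implied constant.

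Let $N_j$ and $P_j$ be the length and input type of stage $j$, with $P_j:=P^*$ if $N_j=0$. Define the *score*, the *stage fluctuations* and the *gap* by
$$J:=\sum_j\sum_{i\in\text{stage }j}\imath_{P_j}(X_i;Y_i),\qquad \xi_j:=\sum_{i\in\text{stage }j}\bar\imath_{P_j}(X_i,Z_i)-N_jI(P_j),\qquad G:=\sum_jN_jg(P_j).$$
Given $(M,Z^{T_j})$, the variable $\xi_j$ is a centered sum of independent terms. It has variance $N_jV_o(P_j)$, and its law depends only on $(N_j,P_j)$.

For a backoff $\ell=O(\sqrt{n\log n})$, let $A:=\{J\ge nC-\ell\}$ and $p:=\mathbb P[A\mid\mathcal T]$. The *margin* is
$$U:=\mathbb E[J\mid\mathcal T]-(nC-\ell)=\ell+\sum_j\big(N_j\theta(P_j)+\xi_j\big).$$
In Case P we have $A=\{U\ge0\}$. The definition of $g$ gives
$$\lambda(B-n\Gamma)=U-\ell+G-\sum_j\xi_j.\tag{7}$$

Nonzero entries of a type are at least $1/n$, so $|\imath_{P_j}(X_i;Y_i)|\le\log n$ almost surely. Let $\mathcal E$ be the event that, for all $j$,
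$$|\xi_j|\le\sqrt{N_j}\log^2n,\qquad\Big|\sum_{i\in\text{stage }j}v_{P_j}(X_i,Z_i)-N_jV_h(P_j)\Big|\le\sqrt n\log^3n.$$
By Hoeffding's inequality, $\mathbb P[\mathcal E^c]$ is negligible. All variables below are polynomially bounded, so $\mathcal E^c$ contributes $o(1)$ to their expectations.

Lemma 1(b) and the Cauchy–Schwarz inequality give $\sum_jN_j\|P_j-P^*\|=O(\sqrt{nG})$. With Lemma 1(a), it follows that on $\mathcal E$,
$$B=n\Gamma+O(\sqrt{nG}),\qquad\operatorname{Var}(J\mid\mathcal T)=nV_h+\tilde O\big(\sqrt n(1+\sqrt G)\big).\tag{8}$$

**Lemma 2.** In Case N, let $u_0$ minimize $h$ on $[0,\infty)$, and put $\omega:=\sqrt{\log n}/(2\sigma)$.

(a) The function $h$ is convex on $[0,\infty)$, and $u_0\sim H_n\sim\sigma\sqrt{\log n}$. Uniformly for $|u|\le n^{0.45}$,
$$h(u_0+u)-H_n=(1+o(1))\,\omega u^2.$$

(b) On $\mathcal E\cap\{G\le n^{0.6},\ 0\le U\le\sigma\log n\}$,
$$1-p=\Big(1+\tilde O\big((1+\sqrt G)/\sqrt n\big)\Big)\,\mathbb Q(U/\sigma).$$

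*Proof:* See Appendix B. ∎

### B. Codebook Generation

Fix $\eta>0$ and put $\ell:=H_n+(\beta+\eta)L$. Let $\rho:=(a^\nu/b)^{1/(k+\nu)}$, so that
$$a/\rho=(b\rho^k)^{1/\nu}=\beta/(k+\nu).\tag{9}$$
Take $N_j:=\lfloor n(\rho/L)^j\rfloor$ for $1\le j\le k$, and $N_0:=n-\sum_{j\ge1}N_j$. In both cases, $N_k/L$ exceeds a positive power of $n$.

Let $\mathsf M_1:=\lfloor n^{-K}e^{nC-\ell}\rfloor$. For every message $m\le\mathsf M_1$, stage $j$ and type $P$ of length $N_j$, draw a word $x(m,j,P)$ uniformly from the type class of $P$. All draws are independent.

### C. Encoding

The encoder aims at the margin
$$u^\star:=\sqrt{2\alpha VN_k\log n}+\eta L/4\quad\text{(Case P)},\qquad u^\star:=u_0\quad\text{(Case N)}.$$
Put $\vartheta_0:=(u^\star-\ell)/N_0$. For $j\ge1$, put $\vartheta_j:=-\xi_{j-1}/N_j$ if $|\xi_{j-1}|\le\sqrt{N_{j-1}}\log^2n$, and $\vartheta_j:=0$ otherwise. In stage $j$ the encoder takes a type $P_j$ nearest to $P^{\vartheta_j}$ and sends $x(M,j,P_j)$.

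We have $N_0\vartheta_0^2=O(\log n)$, and $|\vartheta_j|=\tilde O(\sqrt{L/N_j})$ for $j\ge1$. Hence all $\vartheta_j\to0$ and all $P_j\to P^*$, uniformly. By Lemma 1,
$$N_j\theta(P_j)=N_j\vartheta_j+O(1),\qquad N_jg(P_j)=(\mu+o(1))N_j\vartheta_j^2+O(1).$$
It follows that $G=\tilde O(L)$ and
$$U=u^\star+\xi_k+O(1)\quad\text{on }\mathcal E,\tag{10}$$
$$\mathbb E[G]\le(a+o(1))\sum_{j=1}^k\frac{N_{j-1}}{N_j}+O(\log n)=\Big(\frac{ka}\rho+o(1)\Big)L.\tag{11}$$

### D. Estimation and Decoding

The transmitter uses the estimator of Section III. The receiver calls $m\le\mathsf M_1$ a *candidate* if, for some sequence of types $(P_0,\dots,P_k)$, the concatenation of the words $x(m,j,P_j)$ has score at least $nC-\ell$ against $Y^n$. It outputs the candidate if there is exactly one, and outputs $1$ otherwise.

### E. Error Analysis

On $A$, the transmitted message is a candidate. The words of every other message are independent of $Y^n$. The uniform law on the type class of $P$ is at most $(n+1)^{|\mathcal X|}$ times the product law, and $\sum_xP(x)e^{\imath_P(x;y)}\le1$ for every $y$. There are at most $(n+1)^{(k+1)|\mathcal X|}$ sequences of types. By Markov's inequality and the union bound, a false candidate exists with probability at most
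$$\mathsf M_1(n+1)^{2(k+1)|\mathcal X|}e^{-nC+\ell}\le n^{-\alpha-2}.$$
The variables $J$, $U$, $B$ and $G$ are functions of the joint types of the stages. Their laws therefore depend on neither the codebook nor the message. We fix a codebook with average error at most $\delta:=\mathbb P[A^c]+n^{-\alpha-2}$.

*Case P.* By (10) and (6), applied to $\xi_k$ given the past, $\delta=o(n^{-\alpha})$. Since $1-\alpha\le1/(k+2)$, this gives $n\delta=o(L)$. Moreover $\sqrt{2\alpha VN_k\log n}\sim2(b\rho^k)^{1/2}L$.

*Case N.* Here $N_k=O(\sqrt nL)=\tilde O(n^{3/4})$, so $|U-u_0|\le n^{0.45}$ on $\mathcal E$. Lemma 2 gives, on $\mathcal E$,
$$U+\lambda\Gamma n(1-p)=h(U)+\tilde O(\sqrt L)=H_n+(1+o(1))\,\omega(U-u_0)^2+\tilde O(\sqrt L).$$
Take expectations, using (10) and $\omega V_oN_k\sim b\rho^kL$.

In both cases we obtain
$$u^\star+\lambda\Gamma n\delta\le H_n+\big(\nu(b\rho^k)^{1/\nu}+\eta/4+o(1)\big)L.\tag{12}$$
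In particular, $\delta\to0$.

### F. Expected Distortion

Take expectations in (7) and use (9)–(12):
$$\lambda\big(\mathbb E[B]-n\Gamma(1-\delta)\big)=u^\star+\lambda\Gamma n\delta+\mathbb E[G]-\ell+O(1)\le-\eta L/2.\tag{13}$$
With vanishing error, $\delta\le\epsilon$, and (13) implies (1).

With fixed error, enlarge the message set to size $\mathsf M:=\lfloor\mathsf M_1(1-\delta)/(1-\epsilon)\rfloor$. Each added message sends a zero-cost letter $n$ times, and the decoder is unchanged. Decoding succeeds with probability at least $(1-\delta)\mathsf M_1/\mathsf M\ge1-\epsilon$. Since $\mathsf M$ is exponentially large, the expected cost is at most
$$\frac{1-\epsilon}{1-\delta}\Big(1+\frac1{\mathsf M}\Big)\Big(n\Gamma(1-\delta)-\frac{\eta L}{2\lambda}\Big)\le n\Gamma(1-\epsilon),$$
which is (1).

In both regimes $\log\mathsf M_k^*\ge nC-\ell-O(\log n)$. As $\eta$ is arbitrary, Theorem 1 follows. ∎

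## VII. Conclusions

At regular points with positive dispersion, $k$ looks at a perfect echo leave a backoff of exact order $(n\log n)^{1/(k+2)}$. For a partially informative echo, fixed error and $k\ge1$, the part of the backoff that depends on $k$ has exact order $(n\log n)^{1/(2k+2)}$. In both cases the constant is determined, and choosing the look times adaptively does not improve it. We have not treated $k$ growing with $n$, non-regular points, or echoes outside Cases P and N.

## Appendix A: Proof of Theorem 2

Fix $\eta\in(0,\beta)$ and put $\ell:=H_n+(\beta-\eta)L$. Suppose that for infinitely many $n$ there is an admissible $k$-look code with
$$\log\mathsf M\ge nC-\ell+K\log n.$$
We derive a contradiction, using the notation of Section VI-A. Parts A and B turn the code constraints into a budget inequality. Part C bounds the value of a control problem, and Part D shows that this value must fit within the budget.

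### A. Correct Decoding Requires a Large Score

We use type-dependent output laws, as in [4], [13]. The profile $\mathbf t=(N_j,P_j)_{j=0}^k$ takes at most $(n+1)^{(k+1)|\mathcal X|}$ values. Let $R_{\mathbf t}:=\bigotimes_j(P_jW)^{\otimes N_j}$.

On $A^c$, the realized profile satisfies $\prod_iW(Y_i|X_i)\le e^{nC-\ell}R_{\mathbf t}(Y^n)$. Factor $W(y,z|x)=W(y|x)W(z|x,y)$, and let $\hat m(\cdot)$ be the decoder. Then
$$\mathbb P[\hat M=M,\ A^c]\le\frac{e^{nC-\ell}}{\mathsf M}\sum_{\mathbf t}\sum_{y^n}R_{\mathbf t}(y^n)\sum_{z^n}\prod_iW\big(z_i\,\big|\,x_i(\hat m(y^n),z^{i-1}),y_i\big).$$
The innermost sum equals $1$, as one sees by summing over $z_n,z_{n-1},\dots$ in turn. Hence $\mathbb P[A^c]\le\epsilon+n^{-\alpha-2}$. Together with (1), this gives in both error regimes
$$\mathbb E[B-n\Gamma\mathbb 1_A]\le O(1).\tag{14}$$

### B. The Budget Inequality

The encoder can correlate $A$ with the fluctuations by abandoning unlucky transmissions. We must bound the resulting gain.

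Call stage $j$ *costly* if $c(P_j)\ge\Gamma/2$. By Lemma 1(b), every other stage has $g(P_j)\ge g_0$ for a constant $g_0>0$. Let $\Xi'$ and $\Xi''$ be the sums of the $\xi_j$ over the costly stages and the other stages, respectively. Whether stage $j$ is costly is determined by $(M,Z^{T_j})$, so $\mathbb E[\Xi']=0$. By (7),
$$\lambda(B-n\Gamma\mathbb 1_A)+\Xi'=\mathbb 1_A\,(U-\ell+G-\Xi'')+\mathbb 1_{A^c}(\lambda B+\Xi').\tag{15}$$
The costly stages have total length at most $2B/\Gamma$, and the others at most $G/g_0$. So on $\mathcal E$, for a constant $K_1$,
$$|\Xi'|\le K_1\sqrt B\log^2n,\qquad|\Xi''|\le K_1\sqrt G\log^2n.$$
Define
$$\tilde B:=\lambda B-K_1\sqrt B\log^2n,\qquad\tilde G:=G-K_1\sqrt G\log^2n,$$
$$\Psi:=p\,(U-H_n+\tilde G)+(1-p)\tilde B.$$
The variables $U$, $B$ and $G$ are functions of $\mathcal T$. Taking expectations in (15) and using (14) therefore yields
$$\mathbb E[\Psi]\le(\beta-\eta)L\,\mathbb P[A]+O(1).\tag{16}$$
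We also record that
$$\tilde B\ge-\tilde O(1),\qquad\tilde G\ge(1-1/\log n)\,G-\tilde O(1).\tag{17}$$

### C. A Control Problem

Define a truncation level $\Lambda$ and a terminal penalty $\psi$ as follows.

- In Case P, $\Lambda:=n^\alpha L/\log^2n$ and $u_0:=0$. Let $\psi(u):=\min\{u,\Lambda\}$ for $u\ge0$ and $\psi(u):=\Lambda$ for $u<0$.
- In Case N, $\Lambda:=L\log n$ and $\psi(u):=\min\{\omega u^2,\Lambda\}$.

In both cases $\Lambda/L\to\infty$. The *penalty* of a transmission is
$$\Pi:=\psi(U-u_0)+\sum_j\min\{N_jg(P_j),\Lambda\}\le(k+2)\Lambda.$$
With $m$ symbols and $r$ looks left, define
$$\Phi_0(m,u):=\min_P\Big\{\min\{mg(P),\Lambda\}+\mathbb E\,\psi\big(u+m\theta(P)+\xi\big)\Big\},$$
$$\Phi_r(m,u):=\min_{0\le N\le m,\ P}\Big\{\min\{Ng(P),\Lambda\}+\mathbb E\,\Phi_{r-1}\big(m-N,\ u+N\theta(P)+\xi\big)\Big\}.$$
Here $P$ ranges over the types of length $m$ or $N$, respectively, and $\xi$ is the fluctuation of a stage with that length and type. Choosing $N=0$ shows that $\Phi_r\le\Phi_{r-1}$. Backward induction over the stages then gives, for every $j$,
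$$\mathbb E[\Pi\mid M,Z^{T_j}]\ge\inf_u\Phi_{k-j}(n-T_j,u)\ge\inf_u\Phi_k(n-T_j,u).\tag{18}$$

For $0\le r\le k$, put
$$n_r:=nL^{r-k},\qquad f_r(t):=(r+\nu)(a^rbt)^{1/(r+\nu)}.$$
Note that $n_r/L$ exceeds a positive power of $n$.

**Lemma 3.** Suppose that, along a sequence of blocklengths, $m\le n$ and $u$ satisfy $m/n_r\to t\in[0,\infty]$ and $|u|/\sqrt{Ln_r}\to w\in[0,\infty]$. Then
$$\liminf\frac{\Phi_r(m,u)}L\ge F_r(t,w):=f_r(t)+\frac{\mu w^2}t.$$
The conventions are $F_r(\infty,w)=\infty$, $F_r(0,0)=0$, and $F_r(0,w)=\infty$ for $w>0$.

*Proof:* We use induction on $r$. Pass to a subsequence on which the lower limit is attained. We may assume that it is finite, and we may pass to further subsequences freely. Let $(N,P)$ be the minimizer, with $N=m$ if $r=0$. Put
$$\bar u:=u+N\theta(P),\qquad u':=\bar u+\xi.$$
Since $\Lambda/L\to\infty$, the first term of $\Phi_r$ equals $Ng(P)$ and is $O(L)$. We always have $\operatorname{Var}\xi=O(N)$. If $N/n_r$ is bounded away from $0$, then $g(P)\to0$, so $P\to P^*$ and $\xi/\sqrt{NV_o}$ is asymptotically standard normal.

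It suffices to prove three statements:

1. $N/n_r\to t$, and $t<\infty$.
2. $\bar u=o(\sqrt{Ln_r})$.
3. The expectation term of $\Phi_r$ is at least $(f_r(t)-o(1))L$.

Indeed, statement 2 gives $N|\theta(P)|/\sqrt{Ln_r}\to w$. If $t>0$, statement 1 and Lemma 1(c) then give $\liminf Ng(P)/L\ge\mu w^2/t$. If $t=0$, the bound $g_1N\theta(P)^2\le Ng(P)=O(L)$ forces $w=0$. Adding statement 3 proves the lemma.

Pass to a subsequence on which $u'/\sqrt{n_r}$ converges in law on $[-\infty,\infty]$, say to $\Omega$. We use the following observation.

(∗) *If $N/n_r\to t$ and $\mathbb E[\Omega^2]<\infty$, then $t<\infty$, $\bar u=O(\sqrt{n_r})$, and $\mathbb E[\Omega^2]\ge tV_o$.*

To see this, suppose first that $t=\infty$. By the central limit theorem, intervals of length $O(\sqrt{n_r})$ have vanishing probability under $\xi$. Then $|\Omega|=\infty$ almost surely, a contradiction. For finite $t$, the variable $\xi/\sqrt{n_r}$ converges in law to $\mathcal N(0,tV_o)$. Hence $\bar u/\sqrt{n_r}$ is bounded and $\Omega$ is a translate of that Gaussian. This proves (∗).

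*Base case, Case N.* We have $\omega n_0/L=b/V_o$. By Fatou's lemma,
$$\liminf\mathbb E[\psi(u')]/L\ge(b/V_o)\,\mathbb E[\Omega^2].$$
So (∗) applies and gives statements 1–3, since $f_0(t)=bt$.

*Base case, Case P.* Here $n_0\log n=L^2$. From $\mathbb E[\psi(u')]=O(L)$ it follows that $u'/L$ is tight and that
$$\mathbb P[u'<0]=O(L/\Lambda)\le n^{-\alpha+o(1)}.$$
If $t=0$, then $\xi/L\to0$ in probability, so $\bar u=O(L)$. Now let $t>0$ and fix $\alpha'\in(0,\alpha)$. By (6),
$$\mathbb P\big[\xi<-\sqrt{2\alpha'Vm\log n}\big]=n^{-\alpha'+o(1)}.$$
Thus $\bar u\ge\sqrt{2\alpha'Vm\log n}$ for large $n$. By Chebyshev's inequality, $u'/\bar u\to1$ in probability. Tightness then gives $\bar u=O(L)$, so $t<\infty$ and $\mathbb E[\psi(u')]\ge(1-o(1))\bar u$. Letting $\alpha'\uparrow\alpha$ gives statement 3, because $f_0(t)=\sqrt{2\alpha Vt}$. For all $t$, statement 2 follows from $L=o(\sqrt{Ln_0})$.

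*Induction step.* Let $r\ge1$, and assume that $(m-N)/n_{r-1}\to t'\in[0,\infty]$. Note that $n_r=Ln_{r-1}$. By Skorokhod's representation we may take $u'/\sqrt{n_r}\to\Omega$ almost surely. The induction hypothesis and Fatou's lemma give
$$\liminf\frac{\mathbb E\,\Phi_{r-1}(m-N,u')}L\ge\mathbb E\,F_{r-1}(t',|\Omega|).$$
The right side must be finite, so $t'<\infty$ and $\mathbb E[\Omega^2]<\infty$. Hence $m-N=o(n_r)$ and $N/n_r\to t$. Now (∗) gives statements 1 and 2.

Statement 3 is trivial if $t=0$. If $t>0$, then $\mathbb E[\Omega^2]\ge tV_o>0$, which forces $t'>0$. The arithmetic–geometric mean inequality gives
$$\mathbb E\,F_{r-1}(t',|\Omega|)\ge(r-1+\nu)(a^{r-1}bt')^{\frac1{r-1+\nu}}+\frac{at}{t'}\ge(r+\nu)(a^rbt)^{\frac1{r+\nu}}.$$
This is statement 3. ∎

Since $n_k=n$ and $f_k(1)=\beta$, applying Lemma 3 along subsequences yields
$$\inf\big\{\Phi_k(m,u):\ n-kn/\log n\le m\le n,\ u\in\mathbb R\big\}\ge(\beta-o(1))L.\tag{19}$$

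### D. The Penalty Exceeds the Budget

*Vanishing error.* Only Case P occurs, so $p=\mathbb 1_A=\mathbb 1\{U\ge0\}$. By (17),
$$\Psi\ge(1-o(1))\,\Pi\,\mathbb 1_A-\tilde O(1).$$
Also $\mathbb E[\Pi\mathbb 1_{A^c}]\le2(k+2)\Lambda n^{-\alpha}=o(L)$. Then (18) with $j=0$ and (19) give $\mathbb E[\Psi]\ge(\beta-o(1))L$, contradicting (16).

*Fixed error.* Now $\Lambda=o(n/\log n)$. Let $j^*$ be the first stage of length at least $n/\log n$, which exists for large $n$. Let $\mathcal C$ be the event that this stage is costly. On $\mathcal C$ we have $B\ge\Gamma n/(2\log n)$. Consequently
$$\tilde B\ge(k+2)\Lambda\ge\Pi\ \text{ on }\mathcal C,\qquad G\ge g_0n/\log n\ \text{ on }\mathcal C^c.\tag{20}$$
We claim that on $\mathcal E$,
$$\Psi\ge(1-o(1))\,\Pi\,\mathbb 1_{\mathcal C}+\Lambda p\,\mathbb 1_{\mathcal C^c}-\tilde O(1).\tag{21}$$

In Case P, $\Psi=U+\tilde G$ if $U\ge0$, and $\Psi=\tilde B$ otherwise. So (21) follows from (17) and (20).

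In Case N, Hoeffding's inequality given $\mathcal T$ shows that $p$ is negligible when $U<-\sqrt n\log^2n$. Hence
$$pU\ge-p\sqrt n\log^2n-o(1).\tag{22}$$
Recall that $\Lambda=\tilde O(n^{1/4})$. There are three possibilities.

(i) *$G>n^{0.6}$ or $U>\sigma\log n$.* By (17) and (22), $p(U-H_n+\tilde G)\ge p(k+2)\Lambda-o(1)$. Then (17) and (20) give (21).

(ii) *$G\le n^{0.6}$ and $U<0$.* By (20), $\mathcal C$ holds. By (8), and by (6) with $t=0$, we have $1-p\ge1/3$ and $\tilde B\sim\lambda\Gamma n$. So $\Psi\ge\tilde B/3-\tilde O(\sqrt n)\ge\Pi$.

(iii) *$G\le n^{0.6}$ and $0\le U\le\sigma\log n$.* Again $\mathcal C$ holds. Write
$$\Psi=U-H_n+\tilde G+(1-p)(\tilde B-U+H_n-\tilde G).$$
By (8) and Lemma 2(b), the last product is at least $(1-\zeta)\lambda\Gamma n\,\mathbb Q(U/\sigma)$, where $0\le\zeta=\tilde O((1+\sqrt G)/\sqrt n)=o(1)$. Since $U\ge0$,
$$\Psi\ge\tilde G-\zeta H_n+(1-\zeta)\big(h(U)-H_n\big).$$
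Here $\zeta H_n=\tilde O(1+\sqrt G)\le G/\log n+\tilde O(1)$. Lemma 2(a), convexity, and $\omega n^{0.9}/\Lambda\to\infty$ give $h(U)-H_n\ge(1-o(1))\psi(U-u_0)$. With (17), this proves (21).

Finally, the event $\mathcal C\cap\{j^*=j\}$ is determined by $(M,Z^{T_j})$, and on it $T_j\le kn/\log n$. So (18) and (19) give
$$\mathbb E[\Pi\mathbb 1_{\mathcal C}]\ge(\beta-o(1))L\,\mathbb P[\mathcal C].$$
Take expectations in (21). Since $\Lambda/L\to\infty$ and $\mathbb P[A]$ is bounded away from zero,
$$\mathbb E[\Psi]\ge(\beta-o(1))L\,\mathbb P[\mathcal C]+\Lambda\,\mathbb P[A\cap\mathcal C^c]-\tilde O(1)\ge(\beta-o(1))L\,\mathbb P[A].$$
This contradicts (16). As $\eta$ is arbitrary and $\log n=o(L)$, Theorem 2 follows. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Since $\lambda>0$, we have $c(P^*)=\Gamma$. By concavity,
$$I(P)\le C(c(P))\le C+\lambda(c(P)-\Gamma).$$
Since $\kappa>0$, the second inequality is strict unless $c(P)=\Gamma$. Thus $g\ge0$, with equality only at $P^*$. The Kuhn–Tucker conditions for maximizing $I-\lambda c$ state that
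$$e(x):=C+\lambda(c(x)-\Gamma)-D\big(W(\cdot|x)\,\|\,P^*W\big)\ge0,$$
with equality on the support of $P^*$.

In particular, $P^*W$ has full support, which gives the Lipschitz property in (a). Boundedness follows from $\mathbb E[\imath_P(X;Y)^2]\le4|\mathcal Y|$, a consequence of $t\log^2t\le1$ on $[0,1]$.

Next,
$$g(P)=D(PW\|P^*W)+\sum_xP(x)e(x).$$
Consider the map $\Delta\mapsto\|\Delta W\|_1+\sum_x\Delta(x)e(x)$ on the closed polyhedral cone generated by the differences $P-P^*$. It is continuous and positively homogeneous. It is positive for $\Delta\ne0$, because $g$ vanishes only at $P^*$. It is therefore at least a positive constant times $\|\Delta\|$. Pinsker's inequality now gives the first bound in (b).

Near $\Gamma$, the function $C(\cdot)$ is continuous and strictly increasing. Inverting (3), the least cost at which mutual information $C+\vartheta$ is attainable equals
$$\Gamma+(\vartheta+\mu\vartheta^2)/\lambda+o(\vartheta^2).$$
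This gives (c), with $P^\vartheta$ a maximizer of (2) at that cost. The second bound in (b) follows from (c) near $P^*$, and from the first bound elsewhere. ∎

*Proof of Lemma 2.* Let $\phi$ be the standard normal density. Then $u_0=\sigma t_0$, where $t_0>0$ solves $\lambda\Gamma n\,\phi(t_0)=\sigma$. Thus $t_0^2=\log n+O(1)$ and
$$H_n=\sigma\Big(t_0+\frac{\mathbb Q(t_0)}{\phi(t_0)}\Big),\qquad h''(\sigma t)=\frac t\sigma\cdot\frac{\phi(t)}{\phi(t_0)}.$$
The second derivative is nonnegative for $t\ge0$. It equals $(2+o(1))\omega$ when $|t-t_0|=O(n^{-0.05})$. This proves (a).

Given $\mathcal T$, the score $J$ is a sum of independent terms bounded by $\log n$. Let $\Sigma^2:=\operatorname{Var}(J\mid\mathcal T)$. On the event in (b), equation (8) gives $\Sigma/\sigma=1+\tilde O((1+\sqrt G)/\sqrt n)$, and (6) gives
$$1-p=\big(1+\tilde O(n^{-1/2})\big)\,\mathbb Q(U/\Sigma).$$
Since $|(\log\mathbb Q)'(t)|\le1+t$ for $t\ge0$, replacing $\Sigma$ by $\sigma$ yields (b). ∎

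## References

[1] H. Nikbakht, M. Wigger, S. Shamai (Shitz), and H. V. Poor, "Integrated sensing and communication in the finite blocklength regime," arXiv:2401.15752, 2024.

[2] M. Kobayashi, G. Caire, and G. Kramer, "Joint state sensing and communication: Optimal tradeoff for a memoryless case," in *Proc. IEEE ISIT*, 2018.

[3] M. Ahmadipour, M. Kobayashi, M. Wigger, and G. Caire, "An information-theoretic approach to joint sensing and communication," arXiv:2107.14264.

[4] Y. Polyanskiy, "Channel coding: Non-asymptotic fundamental limits," Ph.D. dissertation, Princeton University, 2010.

[5] W. Yang, G. Caire, G. Durisi, and Y. Polyanskiy, "Optimum power control at finite blocklength," arXiv:1406.5422.

[6] L. V. Truong, S. L. Fong, and V. Y. F. Tan, "On Gaussian channels with feedback under expected power constraints and with non-vanishing error probabilities," arXiv:1512.05088.

[7] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," arXiv:1908.11428.

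[8] A. Mahmood and A. B. Wagner, "Channel coding with mean and variance cost constraints," arXiv:2401.16417.

[9] R. C. Yavas, V. Kostina, and M. Effros, "Variable-length sparse feedback codes for point-to-point, multiple access, and random access channels," arXiv:2103.09373.

[10] J. Y. Chen, R. C. Yavas, and V. Kostina, "Variable-length codes with bursty feedback," arXiv:2306.13743.

[11] S. Jasin, "Reoptimization and self-adjusting price control for network revenue management," *Operations Research*, vol. 62, no. 5, 2014.

[12] Q. Chen, S. Jasin, and I. Duenyas, "Real-time dynamic pricing with minimal and flexible price adjustment," *Management Science*, vol. 62, no. 8, 2016.

[13] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

[14] L. H. Y. Chen, X. Fang, and Q.-M. Shao, "From Stein identities to moderate deviations," *Ann. Probab.*, vol. 41, no. 1, pp. 262–293, 2013.
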